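# Separate and Joint Learnability for Ranking Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A bipartite ranking algorithm learns from two samples. Gao and Zhou [2013] showed that learning is possible exactly when some AERM (Asymptotic Empirical Risk Minimizer) is stable in both samples at once. We ask whether the samples can be handled one at a time. Call a problem *separately learnable* if revealing either distribution makes it learnable, or equivalently, if each sample has its own stable AERM. We show that such a problem need not be learnable, even for a pair-weighted AUC loss with three score levels. The construction realizes every monotone trade-off between positive and negative examples that obeys a decay condition, up to constant factors and an arbitrarily small additive error. We then prove that the limiting excess risk of a separately learnable problem is at most the limiting uniform deviation of the degenerate term in its Hoeffding decomposition, and that equality can hold. On a finite instance space $\mathcal X$, at fixed accuracy and fixed separate sample complexity, joint learning takes $\Theta(\log|\mathcal X|)$ examples in the worst case.

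## 1 Introduction

Characterizations of learnability usually concern one unknown distribution. Bipartite ranking has two, and its risk is linear in each when the other is held fixed. A ranking problem therefore contains two families of ordinary learning problems: learning from positives when the negative distribution is known, and the reverse. If both families are uniformly learnable, is the ranking problem learnable?

For uniform convergence, the corresponding question is settled by the triangle inequality. However, Gao and Zhou [2013] showed that ranking learnability goes beyond uniform convergence, and they characterized it by stability under the simultaneous replacement of a positive and a negative instance. In their terms, we ask whether an AERM that is stable in the positives and another that is stable in the negatives can always be merged.

We give three results.

- **They cannot always be merged** (Theorem 1 and Corollary 1). There is a separately learnable problem on which no algorithm beats a constant score in the worst case. More generally, positives and negatives can substitute for each other in almost arbitrary ways.
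- **Only the interaction between the samples can prevent it** (Theorem 2). Separate learnability implies learnability whenever the second-order part of the empirical risk converges uniformly. The first-order parts need not converge uniformly.
- **On finite spaces the price is logarithmic** (Theorem 3). It suffices to enlarge one of the two samples by a factor proportional to $\log|\mathcal X|$, and this dependence is optimal.

Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 gives the separation, Section 5 proves the positive results, and Section 6 closes with an open problem.

## 2 Related Work

Agarwal and Roth [2005] began the study of learnability for bipartite ranking, and Agarwal and Niyogi [2005] derived generalization bounds from a stability parameter for each sample. Gao and Zhou [2013] extended to ranking the equivalence between learnability and stable AERMs of Shalev-Shwartz *et al.* [2010]. These stability results require a single algorithm to control both samples.

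The closest results reduce learning under product distributions to one coordinate at a time. Livni and Mansour [2019] characterized uniform convergence for graph-based discriminators by the VC dimension of slices. Coregliano and Malliaris [2024] showed that a slicewise dimension characterizes high-arity PAC learnability with finitely many labels. Holzman *et al.* [2026] extended slicewise uniform estimation to weakly dependent coordinates. In these settings the risks of all hypotheses can be estimated simultaneously. We show that the reduction fails without that property, and we recover it under a condition strictly weaker than uniform convergence.

Asilis *et al.* [2025] showed that revealing the instance distribution does not change realizable supervised learnability with a bounded loss, although for metric losses it makes proper learning possible. Their setting has a single instance distribution. In ours, one of two independent distributions always remains unknown.

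Several tools below are borrowed:

- The subsampling in Proposition 1 and Lemma 4 follows Shalev-Shwartz *et al.* [2010] and Gao and Zhou [2013].
- Lemma 1 uses the leave-one-out analysis of closure algorithms [Helmbold *et al.*, 1990].
- Lemma 3 combines the minimax theorem with truncation at the sample maximum, as in [Ben-David *et al.*, 2019].
- The use of the Hoeffding decomposition in ranking is due to Clémençon *et al.* [2008].
- The entropy argument in Theorem 3 comes from pinning and correlation rounding [Montanari, 2008; Raghavendra and Tan, 2012].

## 3 Background

A ranking problem consists of an instance space $\mathcal X$, a class $\mathcal H$ of real-valued functions, and a cost $c:\mathcal H\times\mathcal X\times\mathcal X\to[0,1]$. Throughout, $\mathcal X$ is finite or countable. For a positive distribution $P$ and a negative distribution $Q$, put
$$R(h,P,Q)=\sum_{x,y}c(h,x,y)P(x)Q(y),\qquad R^*(P,Q)=\inf_{h\in\mathcal H}R(h,P,Q).$$
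We extend $R$ bilinearly to signed measures and write $\delta_x$ for a point mass. If $P',Q'$ are independent random distributions with means $P,Q$, then
$$E\,R^*(P',Q')\le R^*(P,Q). \tag{1}$$

An algorithm receives independent samples $S_+\sim P^m$ and $S_-\sim Q^n$, with empirical distributions $\hat P$ and $\hat Q$. It outputs $h\in\mathcal H$ and may randomize over countably many outputs. Its excess risk is $E\,R(h,P,Q)-R^*(P,Q)$. Let $\epsilon(m,n)$ be the infimum over algorithms of the worst-case excess risk. The problem is *learnable* if $\epsilon(m,n)\to0$ as $m,n\to\infty$.

An algorithm is a *universal AERM* if, for all $P$ and $Q$,
$$E[R(h,\hat P,\hat Q)-R^*(\hat P,\hat Q)]\le\epsilon_{\rm erm}(m,n),$$
where $\epsilon_{\rm erm}(m,n)\to0$ as $m,n\to\infty$.

**Definition 1** *Let $\epsilon_+(m)$ be the minimax excess risk, over all pairs $(P,Q)$, of algorithms that receive $m$ positives and the distribution $Q$. Let $\epsilon_-(n)$ be that of algorithms that receive $n$ negatives and the distribution $P$. The problem is **separately learnable** if $\epsilon_+(m)\to0$ and $\epsilon_-(n)\to0$.*

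All these rates are nonincreasing. A known distribution can be sampled, so learnability implies separate learnability.

For comparison, let
$$u(m,n)=\sup_{P,Q}E\sup_h|R(h,P,Q)-R(h,\hat P,\hat Q)|$$
be the rate of ranking uniform convergence. Define $u_+(m)$ and $u_-(n)$ in the same way, replacing only $P$ or only $Q$ by its empirical version. Jensen's inequality and the triangle inequality give
$$\max\{u_+(m),u_-(n)\}\le u(m,n)\le u_+(m)+u_-(n). \tag{2}$$
Thus uniform convergence imposes one requirement on each sample, and neither sample can make up for the other.

## 4 Separate Stability and Learnability

Section 4.1 restates separate learnability in terms of stability. Section 4.2 analyzes a finite problem, and Section 4.3 combines copies of it to show that learnability obeys no analogue of Eq. (2).

### 4.1 Separate Stability

**Definition 2** *An algorithm is **positively stable** if replacing one positive instance changes the expected cost of its output by at most $\beta(m,n)$, for every training sample and every test pair, where $\beta(m,n)\to0$ as $m,n\to\infty$. The expectation is over the algorithm's randomness. Negative stability is defined symmetrically.*

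An algorithm with both properties is average stable in the sense of Gao and Zhou [2013]. Their Theorem 4 states that learnability is equivalent to the existence of a universally average stable AERM. The one-sided counterpart is the following.

**Proposition 1** *We have $\epsilon_+(m)\to0$ if and only if there is a positively stable universal AERM. The symmetric statement holds for $\epsilon_-$.*

**Proof** Suppose $\epsilon_+(m)\to0$. Draw $k=\lceil\sqrt m\rceil$ points from $S_+$ with replacement. Give them, together with $\hat Q$, to an algorithm of excess risk at most $\epsilon_+(k)+1/k$. Its guarantee for the pair $(\hat P,\hat Q)$ is the AERM property. A given position of $S_+$ is drawn with probability at most $k/m$, which gives stability.

Conversely, given $Q$, simulate $n$ negatives and run the stable AERM. Exchanging a training positive with a fresh one, and then using Eq. (1), gives
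$$E\,R(h,P,\hat Q)\le E\,R(h,\hat P,\hat Q)+\beta(m,n)\le R^*(P,Q)+\epsilon_{\rm erm}(m,n)+\beta(m,n).$$
Since $Q$ is known and $\mathcal X$ is countable, we can choose $n\ge m$ with $E\,\mathrm{TV}(\hat Q,Q)\le1/m$, where TV is total variation distance. Replacing $\hat Q$ by $Q$ then costs at most $1/m$. ∎

### 4.2 A Finite Ranking Problem

We use the bipartite ranking loss with a fixed weight $w(x,y)\in[0,1]$ on each pair:
$$c(h,x,y)=w(x,y)\big(I[h(x)<h(y)]+\tfrac12I[h(x)=h(y)]\big). \tag{3}$$

Given positive integers $a,b,\ell$, let $D=4(a+b)$ and let $q$ be the smallest prime with $q\ge8\ell^2$. The *block* $\Pi(a,b,\ell)$ is the following problem.

- The instance space consists of two disjoint copies $X^+,X^-$ of $\mathbb F_q^D$.
- The weight $w(x,y)$ is one if $x\in X^+$, $y\in X^-$ and $\langle x,y\rangle=0$, and zero otherwise.
- A function in the class has value $1$ on a set $A\subseteq X^+$, value $-1$ on a set $B\subseteq X^-$, and value $0$ elsewhere. The sets are arbitrary subject to $|A|\le q^{D-b}$ and $|B|\le q^{D-a}$.

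On $X^+\times X^-$, the cost is therefore $\frac12I[x\perp y,\ x\notin A,\ y\notin B]$. The next lemma shows that either sample alone is enough, once it is large.

**Lemma 1** *For $0\le s\le2a\ell$, there is an algorithm for $\Pi(a,b,\ell)$ that uses only $s$ positives and has expected risk at most $a/(s+1)$, for every $P$ on $X^+$ and every $Q$. Symmetrically, $s\le2b\ell$ negatives from a distribution on $X^-$ give expected risk at most $b/(s+1)$.*

**Proof** For $s=0$, output the zero function. Otherwise, let $A$ be the union of the spans of all sets of at most $2a$ sample points. Let $B$ be the union of the orthogonal complements of all linearly independent sets of exactly $2a$ sample points. The number of sets involved is at most $(e\ell)^{2a}\le q^a$. Hence $|A|\le q^{3a}\le q^{D-b}$ and $|B|\le q^aq^{D-2a}=q^{D-a}$, so the output is in the class.

Fix $y\in X^-$ and points $x_1,\dots,x_{s+1}$. Call $i$ *bad* if training on the other $s$ points gives positive cost on $(x_i,y)$. If $i$ is bad, then $x_i\in y^\perp$. The other points in $y^\perp$ have rank less than $2a$, because $y\notin B$. Their span lies in $A$, so it does not contain $x_i$.

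Consequently, if any index is bad, the bad points are linearly independent and lie in a space of dimension at most $2a$. By exchangeability, a fresh positive has positive cost against $y$ with probability at most $2a/(s+1)$. That cost is $1/2$, and averaging over $y$ completes the proof. ∎

If both samples are small, no algorithm does well.

**Lemma 2** *In $\Pi(a,b,\ell)$, if $m<a$ and $n<b$, then*
$$\epsilon(m,n)\ge\frac12-\frac2{q-1}\ge\frac3{10}.$$

**Proof** Choose a uniformly random subspace $V$ of dimension $D/2$. Let $P$ be uniform on the copy of $V$ in $X^+$, and let $Q$ be uniform on the copy of $V^\perp$ in $X^-$. Taking $A=V$ shows that $R^*(P,Q)=0$.

Condition on the samples and on the algorithm's randomness, which fixes its sets $A$ and $B$. Put $U=\operatorname{span}S_+$ and $W=(\operatorname{span}S_-)^\perp$. All consistent subspaces have the same likelihood, so $V$ is uniform subject to $U\subseteq V\subseteq W$.

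A fresh positive $x$ lies in $U$ with probability at most $1/q$. Given $x\notin U$, it is uniform on $W\setminus U$. Indeed, the automorphisms of $W$ that fix $U$ act transitively on $W\setminus U$ and preserve the conditional law of $V$. Since $\dim W\ge D-b+1$, we have $|W\setminus U|\ge(q-1)q^{D-b}$. Therefore
$$\Pr[x\in A]\le\frac1q+\frac1{q-1}\le\frac2{q-1}.$$
The same bound holds for the probability that a fresh negative $y$ lies in $B$. Since $x\perp y$ always, the expected cost is at least $\frac12(1-\frac4{q-1})$. Finally, $q\ge11$. ∎

### 4.3 Trade-offs between the Two Samples

We now state the first main result.

**Theorem 1** *Let $\phi:\{1,2,\dots\}^2\to[0,1]$ be nonincreasing in each argument, with $\phi(\lambda m,\lambda n)\ge\phi(m,n)/\lambda$ for all positive integers $\lambda,m,n$. For every $\rho>0$, there is a separately learnable problem with cost of the form (3), countable $\mathcal H$, and scores in $\{-1,0,1\}$, such that $\epsilon_+(0),\epsilon_-(0)\le\rho$ and*
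$$\tfrac14\phi(m,n)\le\epsilon(m,n)\le8\phi(m,n)+\rho\qquad\text{for all }m,n\ge1.$$

**Proof** Enumerate the pairs of positive integers as $(a_i,b_i)$, $i\ge1$. Put $\ell_i=\lceil2^i/\rho\rceil$ and $\phi_i=\phi(a_i,b_i)$. Take the disjoint union of the blocks $\Pi(a_i+1,b_i+1,\ell_i)$. Multiply the weights in block $i$ by $\phi_i$, and give weight zero to pairs from different blocks. Let $\mathcal H$ consist of the functions that restrict to an allowed function on each block and vanish on all but finitely many blocks.

For the lower bound, apply Lemma 2 to the block with $(a_i,b_i)=(m,n)$.

For the upper bound, write $p_i=P(X_i^+)$ and $p_i'=Q(X_i^-)$. If $m/a_i\ge n/b_i$, run the algorithm of Lemma 1 on the positives that fall in $X_i^+$, keeping at most the first $2(a_i+1)\ell_i$. Otherwise use the negatives in the same way. Blocks without sample points receive the zero function, so the output is in $\mathcal H$.

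Consider a block of the first kind. The number $m_i$ of positives in $X_i^+$ is binomial, and $p_iE[1/(m_i+1)]\le1/(m+1)$. By Lemma 1 and the trivial bound on the cost, this block contributes at most
$$\phi_i\,p_i'\min\{1,2a_i/m\}+1/(2\ell_i)$$
to the expected risk. For $\lambda=\lceil m/a_i\rceil$ we have $\lambda a_i\ge m$ and $\lambda b_i\ge n$, so
$$\phi_i\le\lambda\phi(\lambda a_i,\lambda b_i)\le\lambda\phi(m,n).$$
Also $\lambda\min\{1,2a_i/m\}\le4$. The contribution is thus at most $4p_i'\phi(m,n)+1/(2\ell_i)$. Blocks of the second kind satisfy this bound with $p_i$ in place of $p_i'$. Summing gives $8\phi(m,n)+\rho$.

Finally, suppose $Q$ is known, and fix $J\ge0$. Among the blocks $i>J$, select finitely many so that the rest have $Q$-mass at most $\rho2^{-J-1}$. On each selected block with $p_i'>0$, apply Lemma 1 to $2(b_i+1)\ell_i$ negatives simulated from $Q$ conditioned on $X_i^-$. Use the zero function on the other blocks $i>J$. Together, the blocks $i>J$ contribute at most $\rho2^{-J}$, without using any positives. Taking $J=0$ gives $\epsilon_+(0)\le\rho$.

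The first $J$ blocks carry a finite function class. Minimizing their part of $R(\cdot,\hat P,Q)$ has excess risk $O_J(m^{-1/2})$, uniformly in $P$ and $Q$. Since costs are nonnegative, $\epsilon_+(m)\le\rho2^{-J}+O_J(m^{-1/2})$ for every $J$. Hence $\epsilon_+(m)\to0$. The argument for $\epsilon_-$ is symmetric. ∎

For example, $\phi(m,n)=1/(m+n)$ makes positives and negatives interchangeable down to accuracy $\rho$. More generally, for any upward-closed proper subset $\mathcal U$ of sample sizes, we may take
$$\phi(m,n)=\sup_{(a,b)\notin\mathcal U}\min\{1,a/m,b/n\}.$$
Then $\epsilon(m,n)\ge1/4$ outside $\mathcal U$, whereas $\epsilon(\lambda m,\lambda n)\le8/\lambda+\rho$ for $(m,n)\in\mathcal U$.

**Corollary 1** *There is a ranking problem with a positively stable universal AERM and a negatively stable universal AERM, for which $\epsilon(m,n)=1/2$ for all $m,n$.*

**Proof** Take $\phi\equiv1$ and apply Proposition 1. For each $(m,n)$, Lemma 2 applies to blocks with arbitrarily large $q$, so $\epsilon(m,n)\ge1/2$. The zero function has cost at most $1/2$. ∎

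## 5 From Separate to Joint Learnability

The Hoeffding decomposition splits $R(h,\hat P,\hat Q)-R(h,P,Q)$ into two terms that each involve one sample, and the degenerate term $R(h,P-\hat P,Q-\hat Q)$.

**Definition 3** *With $r$ instances in each sample, the **interaction rate** is*
$$\chi(r)=\sup_{P,Q}E\sup_{h\in\mathcal H}R(h,P-\hat P,Q-\hat Q).$$

The degenerate term has mean zero for each $h$, so $\chi(r)\ge0$. The triangle inequality gives $\chi(r)\le2u_+(r)$.

Section 5.1 treats costs whose interaction is pointwise small. Section 5.2 reduces the general case to that one, and Section 5.3 treats finite spaces.

### 5.1 Nearly Additive Costs

We start with two general lemmas. Call a prior on $(P,Q)$ *finite* if it is supported on finitely many pairs of finitely supported distributions.

**Lemma 3** *Suppose that for every finite prior, the infimum over algorithms of the average excess risk with sample sizes $(m,n)$ is at most $\gamma$. Then $\epsilon(m,n)\le\gamma$ if $\mathcal X$ is finite. In general, $\epsilon(m+j,n+j)\le\gamma+4/j$ for all $j\ge1$.*

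**Proof** Let $\mathcal X$ be finite. The excess risk of every algorithm is Lipschitz in $(P,Q)$, with a constant depending only on $m$ and $n$. On a finite net of pairs, the excess-risk vectors of randomized algorithms form a bounded convex set. The minimax theorem bounds the minimax value on the net by $\gamma$. Refining the net proves the first claim.

For $\mathcal X=\mathbb N$, let $K$ be the largest of the first $j$ positives and first $j$ negatives. Map the remaining instances through $x\mapsto\min\{x,K\}$, and run a nearly minimax algorithm for $\{1,\dots,K\}$. By exchangeability, this moves each distribution by at most $1/(j+1)$ in expected total variation. The risk and the optimal risk each change by at most $2/j$ in expectation. ∎

A *modulus* of a separately learnable problem is a choice of integers $k_\eta\ge1$, for $\eta>0$, with $\epsilon_+(k_\eta),\epsilon_-(k_\eta)<\eta$. Fix a modulus and put $r_\eta=\lceil k_\eta/\eta\rceil$.

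**Lemma 4** *Let $M_1,\dots,M_r$ be i.i.d. random distributions with mean $P$, where $r\ge r_\eta$, and let $\bar M$ be their average. For every $Q$,*
$$R^*(P,Q)\le E\,R^*(\bar M,Q)+2\eta.$$
*The symmetric statement holds in the second argument.*

**Proof** Draw $k_\eta$ indices uniformly with replacement, and for each drawn index $i$ draw a point from $M_i$. Given $M_1,\dots,M_r$, these points are i.i.d. from $\bar M$. The algorithm that knows $Q$ therefore returns $h$ with $E\,R(h,\bar M,Q)\le E\,R^*(\bar M,Q)+\eta$.

Now condition only on the indices. If $i$ was not drawn, then $M_i$ is independent of $h$, so $E\,R(h,M_i,Q)\ge R^*(P,Q)$. At most an $\eta$ fraction of the indices are drawn. Hence $E\,R(h,\bar M,Q)\ge R^*(P,Q)-\eta$. ∎

Call the cost *$\theta$-additive* if
$$c(h,x,y)=f_h(x)+g_h(y)+\theta\psi_h(x,y)\qquad\text{with }0\le\psi_h\le1.$$
For such a cost, let $P',Q''$ be arbitrarily dependent random distributions, and let $Q'=\nu+\gamma Q''$, where $\nu$ is a fixed nonnegative measure of mass $1-\gamma$. Only the term $\theta\gamma\psi_h$ evaluated under $P'\times Q''$ is affected by the dependence. For each $h$, therefore,
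$$E\,R(h,P',Q')\le R(h,EP',EQ')+\theta\gamma. \tag{4}$$
Taking infima gives
$$E\,R^*(P',Q')\le R^*(EP',EQ')+\theta\gamma. \tag{5}$$

The next lemma is the key step. It says that a portion of an unknown distribution can be replaced by its posterior mean with little increase in the optimal risk.

**Lemma 5** *Let the cost be $\theta$-additive and let $0<\eta\le1/2$. Put $r=r_\eta$, $s=\lceil r/\eta\rceil$ and $L_\eta=(s-1)r$. Draw $(P,Q)$ from a finite prior, and let $\bar Q$ be the posterior mean of $Q$ given $L_\eta$ positives and $L_\eta$ negatives. Fix $\alpha,\beta,\gamma\ge0$ and nonnegative measures $\mu,\nu$ of masses $1-\alpha$ and $1-\beta-\gamma$. Then*
$$E\,R^*(\mu+\alpha P,\ \nu+\beta Q+\gamma\bar Q)\le E\,R^*(\mu+\alpha P,\ \nu+\beta Q+\gamma Q)+6\eta+\theta\gamma.$$
*The symmetric statement holds for replacing a portion of $P$.*

**Proof** Write $\Phi(M,M')=R^*(\mu+\alpha M,\ \nu+\beta Q+\gamma M')$, a function that also depends on $Q$.

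Draw $L_\eta$ negatives and $s$ batches of $r$ positives. Let $\hat P_i$ be the empirical distribution of batch $i$. Let $\bar Q_i$ be the posterior mean of $Q$ given all the data except batch $i$. Let $\hat P$ and $Q'$ be the averages of the $\hat P_i$ and the $\bar Q_i$, respectively. Finally, resample $r$ of the $sr$ positives with replacement, and let $P'$ be their empirical distribution. Then
$$
\begin{aligned}
E\,\Phi(P,\bar Q)&=\frac1s\sum_iE\,\Phi(P,\bar Q_i)\\
&\le\frac1s\sum_iE\,\Phi(\hat P_i,\bar Q_i)+2\eta\\
&\le E\,\Phi(\hat P,Q')+2\eta+\theta\gamma\\
&\le E\,\Phi(P',Q')+4\eta+\theta\gamma.
\end{aligned} \tag{6}
$$
The first inequality is Lemma 4 for the distributions $\mu+\alpha\delta_x$, with $x$ in batch $i$. It applies because that batch is i.i.d. from $P$ given $(P,Q,\bar Q_i)$. The second is Eq. (5) for a uniform index $i$. The third is Lemma 4 for the resampled points, conditionally on $(P,Q)$ and the data.

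It remains to bound $E\,\Phi(P',Q')$. Simulate $k_\eta$ independent points from $\nu+(\beta+\gamma)Q$ as follows: each is the next unused negative with probability $\beta+\gamma$, and is otherwise drawn from $\nu$ normalized. This is possible because $L_\eta\ge k_\eta$. Give these points and the distribution $\mu+\alpha P'$ to the one-sided algorithm. By its guarantee and Eq. (1), the output $h$ satisfies
$$E\,R(h,\mu+\alpha P',\nu+\beta Q+\gamma Q)\le E\,\Phi(P',Q)+\eta\le E\,\Phi(P,Q)+\eta. \tag{7}$$

Condition on the resampled positions, which meet at most $r$ batches. For any other batch $i$, the pair $(h,P')$ depends only on the data defining $\bar Q_i$ and on independent randomness. By linearity, replacing $\gamma Q$ by $\gamma\bar Q_i$ on the left of Eq. (7) does not change the conditional expectation. For each of the remaining batches, the change is at most one. Averaging over $i$ gives
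$$E\,\Phi(P',Q')\le E\,R(h,\mu+\alpha P',\nu+\beta Q+\gamma Q')\le E\,\Phi(P,Q)+\eta+r/s.$$
Since $r/s\le\eta$, combining this with Eq. (6) proves the lemma. ∎

An algorithm needs the posterior means of both distributions given the *same* data, whereas Lemma 5 replaces them one after the other. We overcome this by replacing small portions at randomly interleaved times.

**Lemma 6** *Suppose a separately learnable problem has a $\theta$-additive cost, with $0<\theta\le1/2$. Then $\epsilon(N,N)\le26\theta$ for an integer $N$ that depends only on $\theta$ and the modulus.*

**Proof** Put $p=r_\theta$, $\eta=\theta/p$ and $T=\lceil p^2/\theta\rceil$. Fix a finite prior. Observe $T$ rounds, each with $L_\eta$ positives and $L_\eta$ negatives, and let $P_t,Q_t$ be the posterior means after round $t$.

The algorithm chooses $t$ uniformly and outputs an arbitrarily accurate minimizer of $R(\cdot,P_t,Q_t)$. Apply Eq. (4) to the posterior and then Eq. (5) to the index $t$, both with $\gamma=1$. Apart from the minimization error, the expected risk is at most
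$$\frac1T\sum_tE\,R^*(P_t,Q_t)+\theta\le E\,R^*\Big(\frac1T\sum_tP_t,\ \frac1T\sum_tQ_t\Big)+2\theta.$$
Draw $s_1,\dots,s_p,t_1,\dots,t_p$ uniformly from $\{1,\dots,T\}$, independently of each other and of everything else. Two applications of Lemma 4, conditionally on the data, bound the last expression by $EZ+6\theta$, where
$$Z=R^*\Big(\frac1p\sum_iP_{s_i},\ \frac1p\sum_iQ_{t_i}\Big).$$

The $2p$ times are distinct except with probability at most $2p^2/T\le2\theta$. Fix distinct values for them. Obtain $Z_t$ from $Z$ by substituting $P$ for every $P_{s_i}$ with $s_i>t$, and $Q$ for every $Q_{t_i}$ with $t_i>t$. Then $Z_0=R^*(P,Q)$ and $Z_T=Z$.

We have $Z_t=Z_{t-1}$ unless $t$ is a chosen time. At a chosen time, a portion $\gamma=1/p$ of one true distribution is replaced by its posterior mean. Conditionally on the first $t-1$ rounds, the earlier replacements are fixed measures $\mu,\nu$, and the posterior is a finite prior. Lemma 5 thus gives
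$$EZ_t\le EZ_{t-1}+6\eta+\theta/p=EZ_{t-1}+7\theta/p.$$
Summing over the $2p$ chosen times and allowing for collisions gives $EZ\le E\,R^*(P,Q)+16\theta$.

The optimal average excess risk is therefore at most $22\theta$. Lemma 3 gives the claim with $N=TL_\eta+\lceil1/\theta\rceil$. ∎

### 5.2 Sufficient Condition for Ranking Learnability

A bilinear risk is additive up to second order near any pair of distributions. We use this by learning in a small neighborhood of the empirical pair and then extrapolating to the true pair. The error of the extrapolation is exactly the degenerate term. This gives the second main result.

**Theorem 2** *Consider a separately learnable problem, and let $0<\sigma\le1/2$. There is an integer $N$, depending only on $\sigma$ and the modulus, such that*
$$\epsilon(N+r,N+r)\le\chi(r)+31\sigma\qquad\text{for all }r\ge r_{\sigma^2}.$$
*Consequently,*
$$\lim_{m,n\to\infty}\epsilon(m,n)\le\liminf_{r\to\infty}\chi(r). \tag{8}$$

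**Proof** Form $\hat P,\hat Q$ from the first $r$ instances of each sample. Put
$$P_\sigma=(1-\sigma)\hat P+\sigma P,\qquad Q_\sigma=(1-\sigma)\hat Q+\sigma Q.$$
Given these instances, the algorithm knows the cost
$$c'(h,x,y)=R\big(h,\ (1-\sigma)\hat P+\sigma\delta_x,\ (1-\sigma)\hat Q+\sigma\delta_y\big).$$
This cost takes values in $[0,1]$, and its risk under $(P,Q)$ is $R(h,P_\sigma,Q_\sigma)$. Expanding it shows that it is $\sigma^2$-additive, with $\psi_h=c(h,\cdot,\cdot)$.

The original modulus is also a modulus for $c'$. Indeed, knowing $Q$ determines $Q_\sigma$, and a sample from $P$ can simulate an equally large sample from $P_\sigma$. The same holds with the roles exchanged.

By Lemma 6 and Eq. (1), another $N$ instances of each kind yield $h$ with
$$E\,R(h,P_\sigma,Q_\sigma)\le E\,R^*(P_\sigma,Q_\sigma)+27\sigma^2\le R^*(P,Q)+27\sigma^2. \tag{9}$$
Two applications of Lemma 4 give
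$$E\,R(h,\hat P,\hat Q)\ge E\,R^*(\hat P,\hat Q)\ge R^*(P,Q)-4\sigma^2. \tag{10}$$
By bilinearity,
$$\sigma R(h,P,Q)=R(h,P_\sigma,Q_\sigma)-(1-\sigma)R(h,\hat P,\hat Q)+\sigma(1-\sigma)R(h,P-\hat P,Q-\hat Q).$$
Taking expectations and inserting Eqs. (9) and (10), we obtain
$$\sigma E\,R(h,P,Q)\le\sigma R^*(P,Q)+31\sigma^2+\sigma\chi(r).$$
Dividing by $\sigma$ proves the first claim. Letting $r\to\infty$ and then $\sigma\to0$ proves Eq. (8). ∎

The proofs also show that $N$ is polynomial in $1/\sigma$ whenever $k_\eta$ is polynomial in $1/\eta$. Together with Proposition 1, the theorem gives the following.

**Corollary 2** *If $\chi(r)\to0$, then the problem is learnable if and only if it has a positively stable universal AERM and a possibly different negatively stable universal AERM.*

For example, consider a cost
$$c(h,x,y)=\sum_{j=1}^J\big(f_{h,j}(x)v_j(y)+v_j'(x)g_{h,j}(y)\big),$$
where all factors lie in $[0,1]$ and $v_j,v_j'$ do not depend on $h$. The mean of each $v_j$ or $v_j'$ is estimated with expected error at most $1/(2\sqrt r)$. Hence $\chi(r)\le J/\sqrt r$, however rich the families $f_{h,j}$ and $g_{h,j}$ are. Corollary 2 applies to all these costs, although ranking uniform convergence can fail for them.

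The next result shows that the constant one in Eq. (8) is optimal.

**Proposition 2** *For the problem of Corollary 1, both sides of Eq. (8) equal $1/2$.*

**Proof** It suffices to show $\chi(r)\le\frac12+\frac1{2\sqrt r}$. Write $w(\xi,\zeta)=\sum_{x,y}w(x,y)\xi(x)\zeta(y)$ and $z=I[h=0]$, so that $2R(h,\xi,\zeta)=w(z\xi,z\zeta)$. Expand the degenerate term and discard $-w(zP,z\hat Q)\le0$. The other three terms satisfy
$$w(zP,zQ)\le w(P,zQ),\qquad w(z\hat P,z\hat Q)\le w(z\hat P,\hat Q),$$
$$w(z\hat P,zQ)\ge w(z\hat P,Q)+w(\hat P,zQ)-1,$$
where the last bound uses $z(x)z(y)\ge z(x)+z(y)-1$. For every $h$, therefore,
$$2R(h,P-\hat P,Q-\hat Q)\le1+E_{y\sim Q}|w(P-\hat P,\delta_y)|+E_{x\sim\hat P}|w(\delta_x,\hat Q-Q)|.$$
Each of the last two terms has expectation at most $1/(2\sqrt r)$. ∎

### 5.3 Finite Instance Spaces

Every problem on a finite space is learnable, since $O(|\mathcal X|)$ examples estimate both distributions to any fixed accuracy. The third main result shows that one-sided algorithms reduce this dependence to a logarithm. Moreover, only one of the samples has to grow.

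**Theorem 3** *If $\mathcal X$ is finite, then for all integers $m,k\ge0$ and $n,T\ge1$,*
$$\epsilon(m,nT)\le\epsilon_+(m)+\epsilon_-(k)+\frac kn+\sqrt{\frac{2\ln|\mathcal X|}T}.$$
*The same holds with the roles of the samples exchanged.*

**Proof** By Lemma 3, we may fix a finite prior. Let $\mathscr A_+$ and $\mathscr A_-$ be one-sided algorithms whose worst-case excess risks $e_+$ and $e_-$ are arbitrarily close to $\epsilon_+(m)$ and $\epsilon_-(k)$.

Split the negatives into $T$ batches of size $n$, with empirical distributions $\hat Q_1,\dots,\hat Q_T$. Let $P_t$ be the posterior mean of $P$ given $S_+$ and the first $t$ batches. These means form a martingale, so, with $H$ denoting entropy,
$$\sum_{t=1}^TE\,\mathrm{KL}(P_t\|P_{t-1})=E\,H(P_0)-E\,H(P_T)\le\ln|\mathcal X|.$$
By the inequalities of Pinsker and Jensen, some $t$ depending only on the prior satisfies
$$\tau:=E\,\mathrm{TV}(P_t,P_{t-1})\le\sqrt{\ln|\mathcal X|/(2T)}.$$

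The algorithm draws $k$ points from batch $t$ with replacement and gives them, together with $P_{t-1}$, to $\mathscr A_-$. Let $h$ be the output. Given $(P,Q)$, the drawn positions and $h$, the undrawn points of that batch are still distributed according to $Q$. Hence
$$
\begin{aligned}
E\,R(h,P,Q)-k/n&\le E\,R(h,P,\hat Q_t)=E\,R(h,P_t,\hat Q_t)\\
&\le E\,R(h,P_{t-1},\hat Q_t)+\tau\\
&\le E\,R^*(P_{t-1},\hat Q_t)+e_-+\tau\\
&\le E\,R^*(P_t,\hat Q_t)+e_-+2\tau.
\end{aligned}
$$
The equality holds because $(h,\hat Q_t)$ depends only on the data defining $P_t$ and on independent randomness.

To bound the remaining expectation, let $h'=\mathscr A_+(S_+,\hat Q_t)$. The same equality holds for $h'$. Moreover, $S_+$ is i.i.d. from $P$ given $(P,Q,\hat Q_t)$. Thus
$$E\,R^*(P_t,\hat Q_t)\le E\,R(h',P,\hat Q_t)\le E\,R^*(P,\hat Q_t)+e_+\le E\,R^*(P,Q)+e_+,$$
where the last step is Eq. (1). Combining the two displays proves the theorem. ∎

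**Corollary 3** *Fix $k\ge1$ and $0<\eta\le1/16$. Among problems with $|\mathcal X|\le K$ and $\epsilon_+(k),\epsilon_-(k)\le\eta$, the worst-case total number of examples needed for excess risk $1/4$ is $\Theta(\log K)$. The same holds for excess risk $4\eta$.*

**Proof** By Theorem 3, $k$ positives and $\lceil k/\eta\rceil\lceil2\eta^{-2}\ln K\rceil$ negatives give minimax excess risk at most $4\eta\le1/4$.

For the lower bound, take $\Pi(a,a,\ell)$ with $\ell=\lceil1/\eta\rceil$ and $a$ as large as $2q^{8a}\le K$ allows. Then $a=\Omega(\log K/\log(1/\eta))$ for large $K$. Applying Lemma 1 to simulated samples gives $\epsilon_+(0),\epsilon_-(0)\le\eta$. By Lemma 2, the minimax excess risk is at least $3/10$ unless one sample has size at least $a$. ∎

## 6 Conclusion and Future Work

Ranking uniform convergence can be checked one sample at a time, but ranking learnability cannot. The criterion of Gao and Zhou [2013] must be met by a single algorithm, and the two sample sizes can trade against each other in almost any monotone way. For separately learnable problems, the interaction rate bounds the limiting excess risk with the optimal constant. On finite spaces, the cost of passing from separate to joint learning is logarithmic in the size of the space.

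The positive results use a minimax argument, so they do not provide efficient algorithms. Also, Corollary 3 determines the dependence on $|\mathcal X|$ only for a fixed separate sample complexity. This leaves the following question.

**Problem 1** *At fixed accuracy, can a problem with separate sample complexity $k$ require order $k\log|\mathcal X|$ examples as both parameters grow, or do $O(k+\log|\mathcal X|)$ examples always suffice?*
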